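# Ask Twice: The Evaluation Cost of Learning Federated Language Model Routers with a Shared Trunk

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model routers are trained on query–model evaluations, which are expensive and scattered across clients. Sharing a trunk across models and clients should allow its cost to be paid only once. We show that, in the worst case, this depends on whether a model can be run twice on the same query.

We consider $N$ clients and $M$ models whose expected accuracies and costs are affine in an unknown trunk of width $r$, taken from a class of log-cardinality $d$. Every client must receive an $\varepsilon$-optimal router. If each query–model pair is evaluated at most once, the minimax number of evaluations is $\tilde\Theta(NMd/\varepsilon^2)$. This is what the clients need when training alone, and neither adaptivity nor running all models on each query reduces it. If a pair can be evaluated $k\ge2$ times with independent outcomes, a protocol with $O(\log NM)$ pooled least-squares fits needs only

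$$\tilde O\!\left(\frac{rd}{\varepsilon^2}+\frac{NMr^2}{k\varepsilon^4}\right)$$

evaluations. This is optimal up to logarithms when $d\ge Nr^2/((k-1)\varepsilon^2)$. Logs collected without regard to their outcomes gain nothing from repetition in the worst case. These statements assume $M\gtrsim r$, $k\lesssim\varepsilon^{-2}$, and $d\gtrsim r^2$ up to logarithmic factors.

## 1 Introduction

A router sends each query to the language model with the best trade-off between accuracy and cost. Training one requires running models on queries and scoring their responses. For a large pool of models this is expensive, and the queries belong to many different clients.

Askin et al. [1] proposed to train routers by federated learning. In their setting each query is evaluated once, on one model, and their parametric router has a shared trunk with one linear head per model. They bound its suboptimality by a coverage coefficient, which cannot increase when datasets are pooled. This leaves open the question behind the proposal: *how many evaluations does a federation need, and is the trunk paid for once, or once for every client and model?*

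The obstacle is a model whose correctness looks like a fair coin to the current router. It may be mediocre on every query. It may instead be strong on a pattern of queries that the trunk has not learned. We show that telling these cases apart from single evaluations can be as hard as learning the pattern. The federation must then spend a full training budget on every client–model pair. A second evaluation of the same query removes the obstacle, because in the second case the two outcomes agree more often than chance. This can be detected without learning the pattern.

The table gives the resulting minimax costs, under the assumptions stated in the abstract.

| Evaluation design | Total evaluations |
|---|---|
| Non-adaptive, any $k$ | $\tilde\Theta(NMd/\varepsilon^2)$ |
| Adaptive, $k=1$, any number of models per query | $\tilde\Theta(NMd/\varepsilon^2)$ |
| Adaptive, $k\ge2$, $d\ge Nr^2/((k-1)\varepsilon^2)$ | $\tilde\Theta\big(rd/\varepsilon^2+NMr^2/(k\varepsilon^4)\big)$ |

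**Contributions.** Section 2 reviews earlier work, and Section 3 defines the problem.

- In Section 4, **we give a protocol whose trunk cost does not multiply $N$ or $M$.** It uses one model per query and independent repeats. It allows arbitrary client distributions and client-specific heads.
- In Section 5, **we prove lower bounds for adaptive, centralized learners.** For $k\lesssim\varepsilon^{-2}$ they match our upper bounds up to logarithms when $k=1$, when $N=1$, when the trunk class is large, or when $r$ is fixed. In the remaining cases the gap is at most a further factor $r^2$.
- **We show that repetition and adaptivity are both necessary.** The hard instances for single evaluations use a ReLU trunk and heads common to all clients.

The paper is theoretical. All proofs are in Appendix A.

## 2 Related Work

**Supervision for LLM Routing.** Benchmarks such as [2] run every model on every query, and EmbedLLM [3] learns compact model representations from such data. Lai et al. [4] choose a sparse set of distinct query–model pairs adaptively. Other work questions supervision by a single response [5]. Fievet [6] uses repeats to remove noise from squared performance gaps and studies their allocation over a fixed set of tasks. We determine how repeats affect the minimax cost of generalizing to new queries.

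**Collaborative Learning.** Blum et al. [7] learn $K$ noiseless tasks with $\tilde O((d+K)/\varepsilon)$ samples by repeatedly fitting a mixture and retiring half of the tasks. We use their halving scheme. Additive bounds also hold for the worst-task loss in agnostic learning [8], but that objective does not control each task's excess error.

The closest work is by Hanashiro et al. [9]. They identify certification as the bottleneck of noisy collaborative classification. With one label per example, they prove that competing with each task's Bayes error takes $\Omega(K\sqrt d/\varepsilon)$ samples. Our single-evaluation bound is in the same spirit, for routing loss, and is linear in $d$. Our main result shows that repeats remove this product and gives the trade-off in $k$.

Testing a fit with replicates goes back to Fisher [10] and has recently been used to estimate model uncertainty [11, 12]. For linear models with well-behaved covariates, about $\sqrt d$ single labels can suffice for such a test [13]. Our lower bounds therefore concern worst-case trunk classes, not every class.

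**Contextual Bandits.** For a general reward class, the number of actions multiplies the class complexity [14]. Known action embeddings remove this factor [15], but in routing the heads are unknown. Work on low-rank bandits [16, 17] uses a finite set of recurring contexts, so repeats are available automatically. Our queries need never recur.

## 3 Problem Formulation

Client $i\in[N]$ draws queries $x\in\mathcal X$ from a distribution $P_i$. Evaluating model $m\in[M]$ on $x$ returns an accuracy score and a normalized cost in $[0,1]$, with means $\mathrm{acc}_i(x,m)$ and $\mathrm{cost}_i(x,m)$. Given $(i,x,m)$, this outcome has a fixed law and is independent of all earlier outcomes.

For $\lambda\ge0$, let $U_{i,\lambda}=\mathrm{acc}_i-\lambda\,\mathrm{cost}_i$. The suboptimality of a router $\pi:\mathcal X\to[M]$ is

$$\mathrm{Subopt}_{i,\lambda}(\pi)=\mathbb E_{x\sim P_i}\Big[\max_m U_{i,\lambda}(x,m)-U_{i,\lambda}(x,\pi(x))\Big].$$

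A *source* is a triple $s=(i,m,o)$ with $o\in\{\mathrm{acc},\mathrm{cost}\}$. We write $f_s$ for its mean function and $\|\cdot\|_s$ for the $L^2(P_i)$ norm.

Let $\Phi$ be a known class of trunks $\phi:\mathcal X\to\mathbb R^r$ with $\log|\Phi|\le d$. Let $\mathcal H_\phi$ be the set of functions $x\mapsto w_0+\langle w,\phi(x)\rangle$ that take values in $[0,1]$.

**Assumption 3.1 (Shared trunk).** There are $\phi^\star\in\Phi$ and $f_s^\circ\in\mathcal H_{\phi^\star}$ such that $\sup_x|f_s(x)-f_s^\circ(x)|\le\eta$ for every source $s$.

The case $\eta=0$ is realizability. A small positive $\eta$ allows $\Phi$ to be a finite net of a parametric class.

A *$k$-repeat learner* with budget $n$ adaptively draws at most $n$ queries from the clients and makes at most $n$ evaluations. It may run any number of models on a drawn query, each at most $k$ times. It outputs routers $\hat\pi_{i,\lambda}$. It is *non-adaptive* if its draws and evaluations do not depend on observed outcomes.

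**Definition 3.2 (Evaluation cost).** $n^\star(k)$ is the least $n$ such that, for every class $\Phi$ as above, some $k$-repeat learner with budget $n$ satisfies

$$\mathbb E\Big[\max_i\sup_{\lambda\ge0}\frac{\mathrm{Subopt}_{i,\lambda}(\hat\pi_{i,\lambda})}{1+\lambda}\Big]\le\varepsilon$$

on every instance with $\eta=0$.

Throughout, $M\ge2$, $d\ge1$, and $\varepsilon,\delta\in(0,1/2]$. We write

$$L=\log(NMrd/\varepsilon),\qquad L_\delta=L+\log(1/\delta),\qquad \kappa=(k-1)\varepsilon^2,$$

with $1/0=\infty$. The letters $c$ and $C$ denote small and large universal constants. Tildes hide powers of $L$.

## 4 Proposed Federated Routing Methods

Both methods estimate every $f_s$ by some $\hat g_s$ and route to the model with the largest estimated utility. For a set $J$ of sources, let $\mathcal G_J=\bigcup_{\phi\in\Phi}\mathcal H_\phi^J$ be the predictors with one trunk and one head per source. Given $\ell$ samples from each source, define

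$$\mathcal L_J(g)=\sum_{s\in J}\frac1\ell\sum_{j=1}^{\ell}\big(g_s(x_{sj})-y_{sj}\big)^2,\qquad \mathcal E_J(g)=\sum_{s\in J}\|g_s-f_s\|_s^2 .$$

### 4.1 Federated Routing with Repeats

If $Y$ and $Y'$ are two outcomes of source $s$ on the same query, then

$$\mathbb E\big[(Y-g_s(x))(Y'-g_s(x))\big]=\|g_s-f_s\|_s^2 .$$

A client can thus measure the error of a predictor at a cost that does not depend on $d$. Lemma A.3 turns this identity into a *replicate test* that uses $k$ repeats efficiently.

**Algorithm 1 (Fit, replicate, retire; $k\ge2$).** Set

$$T=\lfloor\log_2(2NM)\rfloor+1,\quad R=(T+1)r+1,\quad \alpha=\frac{\varepsilon^2}{32R},\quad \zeta=\frac{\delta}{8NM}.$$

Start with all $2NM$ sources in the active set $\mathcal A$. Repeat until $\mathcal A$ is empty:

1. Evaluate each active source once on each of $\ell=\lceil C(d/|\mathcal A|+rL_\delta)/\alpha\rceil$ fresh queries.
2. Compute a pooled least-squares fit $g\in\arg\min_{\mathcal G_{\mathcal A}}\mathcal L_{\mathcal A}$.
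3. Each client runs the replicate test, with parameters $(\alpha,\zeta)$, on $g_s$ for each of its active sources.
4. For each accepted source, set $\hat g_s=g_s$ and remove $s$ from $\mathcal A$. If fewer than half were accepted, stop with an arbitrary output.

Step 2 is the exact federated empirical risk minimizer that is also assumed in the statistical analysis of [1]. Step 3 is local and returns one bit per source.

### 4.2 Local Routing with Single Evaluations

**Algorithm 2 (any $k\ge1$).** Each client evaluates each model once on $\ell=\lceil C(d+r^2L_\delta)/\varepsilon^2\rceil$ fresh queries. For each output $o$, let $I$ be the client's $M$ sources with that output. The client returns

$$\hat g\in\arg\min_{g\in\mathcal G_I}\ \max_{J\subseteq I,\ |J|\le4r+2}\Big[\mathcal L_J(g)-\min_{g'\in\mathcal G_J}\mathcal L_J(g')\Big].$$

**Comparison of the two methods.** Algorithm 2 is non-adaptive and uses no communication, but it spends about $d/\varepsilon^2$ evaluations on every client–model pair. Algorithm 1 divides a single trunk budget among the sources that still need it.

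## 5 Theoretical Results

### 5.1 Upper Bounds

**Theorem 5.1 (Suboptimality).** Suppose Assumption 3.1 holds with $\eta\le c\varepsilon/\sqrt{rL_\delta}$. Each algorithm satisfies, with probability at least $1-\delta$,

$$\mathrm{Subopt}_{i,\lambda}(\hat\pi_{i,\lambda})\le(1+\lambda)\varepsilon\qquad\text{for all }i\in[N]\text{ and }\lambda\ge0 .$$

(a) For $k\ge2$, the number of evaluations made by Algorithm 1 is at most

$$CL_\delta^6\left[\frac{rd}{\varepsilon^2}+\frac{NMr^2}{\varepsilon^2}\Big(1+\frac1{k\varepsilon^2}\Big)\right].$$

(b) Algorithm 2 makes at most $CNM(d+r^2L_\delta)/\varepsilon^2$ evaluations.

The theorem needs no overlap between clients, no incoherence, and no diversity condition on the heads.

### 5.2 Lower Bounds

**Theorem 5.2 (Necessary evaluations).** Suppose $M\ge Cr$, $d\ge CrL^2$, and $\varepsilon\le c$. The following bounds hold even if the learner knows every $P_i$.

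(a) For every $k$, $\;n^\star(k)\ge c\,(rd/L+NM)/\varepsilon^2$.

(b) For $1\le k\le c/\varepsilon^2$,

$$n^\star(k)\ge\frac{cM}{L^2\varepsilon^2}\max\Big\{N\min\big\{d,\tfrac1\kappa\big\},\ \min\big\{d,\tfrac{Nr^2}{\kappa}\big\}\Big\}.$$

(c) For every $k$, non-adaptive learners need at least $cNMd/\varepsilon^2$ evaluations.

**Corollary 5.3 (Minimax rate).** Suppose in addition that $d\ge r^2$ and $1\le k\le c/\varepsilon^2$. Then

$$n^\star(k)=\tilde\Theta\left(\frac{rd}{\varepsilon^2}+\frac{NM}{\varepsilon^2}\min\Big\{d,\ \frac{r^2}{(k-1)\varepsilon^2}\Big\}\right)$$

whenever $k=1$, or $N=1$, or $d\ge Nr^2/\kappa$, or $r$ is fixed. In the other cases this expression is an upper bound, tight within a factor $\tilde O(r^2)$. For fixed $r$ and $k>c/\varepsilon^2$, the rate is $\tilde\Theta((d+NM)/\varepsilon^2)$.

*Proof.* The normalized suboptimality is at most one. Theorem 5.1 with accuracy and failure probability $\varepsilon/2$ therefore bounds $n^\star(k)$. Take the better of the two algorithms and compare with Theorem 5.2. ∎

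**Remark 5.4 (When federation helps).** With single evaluations, the worst-case cost of serving every client is $N$ times the cost of serving one. With two evaluations and $d\ge NMr/\varepsilon^2$, the whole federation needs $\tilde\Theta(rd/\varepsilon^2)$ evaluations, which one client would already need alone.

If heads are common and only the mixture of client distributions matters, the case $N=1$ applies. Pooling then helps even for $k=1$, but the product $Md$ remains.

## 6 Conclusion

For large trunk classes, evaluating one model per query is enough to attain the minimax cost of routing. Evaluating each query–model pair only once is not. A second outcome lets clients identify the models that the current trunk explains poorly and direct further evaluations to them.

The gain requires $d\gg r^2/(k\varepsilon^2)$, an approximately correct trunk, and repeats that are independent given the router's input. If repeated calls return the same score, as under deterministic decoding, the $k=1$ lower bound applies. We count evaluations and give no computational, communication, or formal privacy guarantee. The exact dependence on $r$ outside the regimes of Corollary 5.3 remains open.

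## References

[1] B. Askin, S. Patel, A. Nayak, A. Vigano, J. Woo, G. Joshi, C. Joe-Wong. Federate the router: Learning language model routers with sparse and decentralized evaluations. arXiv:2601.22318, 2026.

[2] Q. J. Hu et al. RouterBench: A benchmark for multi-LLM routing system. 2024.

[3] R. Zhuang et al. EmbedLLM: Learning compact representations of large language models. ICLR, 2025.

[4] G. Lai et al. Routing should pay for itself: Sparse supervision for economical LLM routing. arXiv:2609.37402, 2026.

[5] G. Lai, H. Hu, L. Chen, Z. Li, H.-J. Ye. From sampled outcomes to capability distributions: Rethinking supervision for LLM routing. arXiv:2606.06924, 2026.

[6] L. Fievet. Why LLM routing is hard. arXiv:2612.26120, 2026.

[7] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS, 2017.

[8] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.

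[9] R. Hanashiro, A. Shetty, P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

[10] R. A. Fisher. The goodness of fit of regression formulae, and the distribution of regression coefficients. J. Royal Statistical Society, 1922.

[11] D. Johnson, D. Tarlow, D. Duvenaud, C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. ICML, 2024.

[12] G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, U. Wieder. Provable uncertainty decomposition via higher-order calibration. ICLR, 2025.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

[14] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[15] Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.

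[16] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.

[17] Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.

[18] H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. SIAM J. Matrix Analysis and Applications, 2013.

[19] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.

[20] L. Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J. Computing, 2009.

[21] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. SIAM J. Computing, 2018.

## Appendix A: Theory

### A.1 Theoretical Results for the Upper Bounds

#### A.1.1 Estimation and routing error

The first two lemmas are standard. The second is a volumetric spanner bound [18, 19].

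**Lemma A.1 (Least squares).** Fix $J$ and $\ell$. With probability at least $1-\zeta$, every $g\in\mathcal G_J$ satisfies

$$|\mathcal L_J(g)-\mathcal L_J(f)-\mathcal E_J(g)|\le\tfrac12\mathcal E_J(g)+\rho,\qquad \rho=C\,\frac{d+r|J|\log(2\ell)+\log(2/\zeta)}{\ell}.$$

*Proof.* For a sample from source $s$, let $\xi=(g_s(x)-y)^2-(f_s(x)-y)^2$. Then $|\xi|\le1$, $\mathbb E\xi=\|g_s-f_s\|_s^2$, and $\mathbb E\xi^2\le4\mathbb E\xi$. For a fixed $g$, Bernstein's inequality bounds the left side by $\frac12\mathcal E_J(g)+Cu/\ell$, except with probability $2e^{-u}$.

In the supremum norm, $\mathcal H_\phi$ lies in a ball of radius $1/2$ in dimension at most $r+1$. It therefore has a $1/\ell$-net of size at most $(1+\ell)^{r+1}$. Take a union bound over trunks and over tuples from these nets. Rounding to the nets changes $\mathcal L_J$ and $\mathcal E_J$ by at most $2|J|/\ell$. ∎

**Lemma A.2 (Few models control the maximum).** Suppose $\Delta_1,\dots,\Delta_M$ span a function space of dimension $R$. There is $J\subseteq[M]$ with $|J|\le2R$ such that, for all $x$,

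$$\max_m\Delta_m(x)^2\le\sum_{m\in J}\Delta_m(x)^2 .$$

*Proof.* We may assume $M>2R>0$. Write $\Delta_m(x)=\langle v_m,\psi(x)\rangle$, where the $v_m$ span $\mathbb R^R$. Choose $J$ of size $2R$ to maximize the determinant of $\Sigma_J=\sum_{m\in J}v_mv_m^\top$.

For $m\notin J$, let $J'=J\cup\{m\}$ and $\theta=v_m^\top\Sigma_J^{-1}v_m$. The matrix determinant lemma gives

$$(2R+1)\det\Sigma_J\ge\sum_{j\in J'}\det\Sigma_{J'\setminus j}=\det\Sigma_{J'}\sum_{j\in J'}\big(1-v_j^\top\Sigma_{J'}^{-1}v_j\big)=(R+1)(1+\theta)\det\Sigma_J .$$

Hence $\theta\le1$. By Cauchy–Schwarz, $\Delta_m(x)^2\le\psi(x)^\top\Sigma_J\psi(x)$, as required. For $m\in J$ the claim is immediate. ∎

#### A.1.2 The replicate test

**Lemma A.3 (Testing a predictor).** Let $k\ge2$ and $\alpha,\zeta\in(0,1)$, and put $u=\log(C/(\alpha\zeta))$. Fix a source $s$ and a function $g:\mathcal X\to[0,1]$, and let $\mathrm{err}=\|g-f_s\|_s^2$. There is a $k$-repeat test that uses at most

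$$Cu^4\Big(\frac1\alpha+\frac1{k\alpha^2}\Big)$$

evaluations. With probability at least $1-\zeta$, it accepts if $\mathrm{err}\le\alpha/1000$ and rejects if $\mathrm{err}>\alpha$.

*Proof.* Let $\bar h$ be the largest power of two not exceeding $\min\{k/2,1/\alpha\}$. For $h\in\{1,2,4,\dots,\bar h\}$, put $\sigma_h=\sqrt{u/h}$. There are at most $2u$ such levels.

Let $\Delta=f_s(x)-g(x)$, and let $Z_h$ be the mean of $h$ outcomes at $x$ minus $g(x)$. By Hoeffding's inequality,

$$\Pr(|Z_h-\Delta|>\sigma_h\mid x)\le\omega:=2e^{-2u}.$$

*Large errors.* Let $V_h=\sigma_h^2\mathbf 1\{|Z_h|>2\sigma_h\}$. Then

$$\tfrac12\sigma_h^2\mathbf 1\{|\Delta|>3\sigma_h\}\le\mathbb E[V_h\mid x]\le\sigma_h^2\mathbf 1\{|\Delta|>\sigma_h\}+\sigma_h^2\omega .$$

Summing the geometric series gives $\sum_h\mathbb EV_h\le2\,\mathrm{err}+2u\omega$.

Suppose $|\Delta|>3\sigma_{\bar h}$, and take the smallest $h$ with $|\Delta|>3\sigma_h$. Since $\sigma_1\ge1$, we have $h\ge2$, so $\Delta^2\le9\sigma_{h/2}^2=18\sigma_h^2$. Thus

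$$\mathbb E\big[\Delta^2\mathbf 1\{|\Delta|>3\sigma_{\bar h}\}\big]\le36\sum_h\mathbb EV_h .$$

*Small errors.* Take two independent copies of $Z_{\bar h}$ on the same query. Clip each to $[-4\sigma_{\bar h},4\sigma_{\bar h}]$, and let $W$ be their product. Then $\mathbb E[W\mid x]=\mu(x)^2$, where $\mu(x)$ is the conditional mean of one clipped copy.

If $|\Delta|\le3\sigma_{\bar h}$, clipping occurs with probability at most $\omega$, so $|\mu^2-\Delta^2|\le2\omega$. Otherwise $0\le\mu^2\le16\sigma_{\bar h}^2\le2\Delta^2$.

Combining the two parts, $\Psi=\mathbb EW+36\sum_h\mathbb EV_h$ satisfies

$$\mathrm{err}-\alpha/100\le\Psi\le74\,\mathrm{err}+\alpha/100,$$

because $(2+72u)\omega\le\alpha/100$.

*Estimation.* Average $W$ over $\lceil C\sigma_{\bar h}^4u/\alpha^2\rceil$ fresh queries. Average each $V_h$ over $\lceil C\sigma_h^2u^2/\alpha\rceil$ fresh queries. Apply Hoeffding's inequality to $W$ and Bernstein's inequality to each $V_h\in[0,\sigma_h^2]$. With probability at least $1-\zeta$, the resulting estimate satisfies

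$$\Psi/2-\alpha/10\le\hat\Psi\le3\Psi/2+\alpha/10 .$$

Accept if and only if $\hat\Psi\le\alpha/3$. If $\mathrm{err}>\alpha$, then $\hat\Psi\ge0.39\alpha$. If $\mathrm{err}\le\alpha/1000$, then $\hat\Psi\le0.23\alpha$.

Estimating $\mathbb EW$ takes $O(u^3/(\bar h\alpha^2)+\bar h)$ evaluations, and estimating all the $\mathbb EV_h$ takes $O(u^4/\alpha)$. The bound follows from $\bar h\le1/\alpha$ and $1/\bar h\le4/k+2\alpha$. ∎

#### A.1.3 Proof of Theorem 5.1

The chosen model maximizes estimated utility. Its true utility is therefore within twice the largest estimation error of the optimum. It suffices to show, for every client $i$ and output $o$, that

$$\mathbb E_{x\sim P_i}\max_m|\hat g_{(i,m,o)}(x)-f_{(i,m,o)}(x)|\le\varepsilon/2. \tag{1}$$

**(a)** Every completed phase halves $\mathcal A$. There are thus at most $T$ phases and at most $4NM$ tests. Each fit and each test uses fresh data. By a union bound, all their guarantees hold with probability at least $1-\delta$.

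In any phase, $\mathcal L_{\mathcal A}(g)\le\mathcal L_{\mathcal A}(f^\circ)$. Applying Lemma A.1 to $g$ and to $f^\circ$ gives

$$\mathcal E_{\mathcal A}(g)\le3|\mathcal A|\eta^2+4\rho\le|\mathcal A|\alpha/2000,$$

by the choice of $\ell$ and the bound on $\eta$. At least half of the active sources have squared error at most $\alpha/1000$ and are accepted. The algorithm therefore never stops early, and every final predictor satisfies $\|\hat g_s-f_s\|_s^2\le\alpha$.

All the differences $\hat g_s-f_s^\circ$ lie in the span of the constant function, the coordinates of $\phi^\star$, and the coordinates of at most $T$ fitted trunks. This span has dimension at most $R$. By Lemma A.2 and Jensen's inequality, the left side of (1) is at most

$$\eta+\sqrt{2R}\,(\sqrt\alpha+\eta)\le\varepsilon/2 .$$

Fitting uses $O((Td+NMrL_\delta)/\alpha)$ evaluations. Testing uses $O\big(NML_\delta^4(1/\alpha+1/(k\alpha^2))\big)$. Substituting $1/\alpha\le CrL/\varepsilon^2$ gives the stated total.

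**(b)** Put $R_0=2r+1$. Apply Lemma A.1 to every client, every output, and every set $J$ of at most $2R_0$ models. There are at most $2N(M+1)^{2R_0}$ such choices. With probability at least $1-\delta$, the lemma holds for all of them with a common $\rho\le c\varepsilon^2$.

On this event,

$$\mathcal L_J(f^\circ)-\mathcal L_J(f)\le3R_0\eta^2+\rho,\qquad \mathcal L_J(g')-\mathcal L_J(f)\ge-\rho\quad\text{for all }g'\in\mathcal G_J .$$

The objective of Algorithm 2 is thus at most $3R_0\eta^2+2\rho$ at $f^\circ$, and hence also at $\hat g$. It follows that $\mathcal L_J(\hat g)-\mathcal L_J(f)\le6R_0\eta^2+3\rho$. Lemma A.1 then gives, for every such $J$,

$$\mathcal E_J(\hat g)\le12R_0\eta^2+8\rho .$$

The differences $\hat g_s-f_s^\circ$ span a space of dimension at most $R_0$. By Lemma A.2, the left side of (1) is at most

$$\eta+\sqrt{2R_0}\,\eta+\sqrt{12R_0\eta^2+8\rho}\le\varepsilon/2 .\qquad∎$$

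### A.2 Theoretical Results for the Lower Bounds

**Setup and notation.** In all hard instances, costs are zero, $\lambda=0$, and accuracy is binary. We code an outcome as $y\in\{\pm1\}$, so a mean of $\beta\varphi(x)$ corresponds to accuracy $(1+\beta\varphi(x))/2$. We take $\beta=100\varepsilon$ and draw the instance from a prior. By conditioning on its random seed, we may assume that the learner is deterministic.

We also use the following consequence of Pinsker's inequality: $n_0$ coin flips with mean $\pm\beta$ are within total variation $\beta\sqrt{n_0/2}$ of fair flips.

#### A.2.1 Detecting one specialist

**Lemma A.4 (Indistinguishability).** Let $t\ge20$ be even, $p\le1/2$, and $k\beta^2\le1/16$. Let $\varphi$ be a random function on a finite set. Suppose its values are $t$-wise independent, and each equals $+1$ or $-1$ with probability $p/2$ each and $0$ otherwise.

A strategy adaptively selects points, each at most $k$ times and at most $n_0$ times in total. Let $\mathbb P_1$ be the law of its transcript when outcomes have mean $\beta\varphi(x)$. Let $\mathbb P_0$ be the law when they are fair. Then

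$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le p\beta^2\sqrt{2(k-1)n_0}+2^{1-t}e^{12p\beta^2n_0}.$$

In particular, this is at most $1/100$ for

$$n_0=10^{-5}\min\Big\{\frac t{p\beta^2},\ \frac1{(k-1)p^2\beta^4}\Big\}. \tag{2}$$

*Proof.* For a fixed $\varphi$, the likelihood ratio against $\mathbb P_0$ is $\Lambda=\prod_j(1+\beta\varphi(x_j)y_j)$. Let $\mathbb P_\infty$ be the transcript law when the values of $\varphi$ are fully independent. Let $n_x$ be the number of evaluations at $x$.

*Step 1: full independence.* Taking products over the outcomes observed at $x$, define

$$F_x=\tfrac12\Big[\prod(1+\beta y)+\prod(1-\beta y)\Big],\qquad O_x=\tfrac12\Big[\prod(1+\beta y)-\prod(1-\beta y)\Big].$$

Then $d\mathbb P_\infty/d\mathbb P_0=\prod_x(1+p(F_x-1))$, and every factor is at least $1/2$.

A new outcome $y$ at $x$ adds $\beta yO_x$ to $F_x$ and adds $\beta yF_x$ to $O_x$. Both are therefore martingales under $\mathbb P_0$, started at $1$ and $0$ respectively. Write a superscript $(j)$ for the value after $j$ evaluations at $x$, and put $\gamma_x=\mathbb E_0(F_x-1)^2$. Orthogonality of increments and optional stopping for the squared martingales give

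$$\gamma_x=\beta^2\sum_{j=1}^{k-1}\mathbb E_0\big[(O_x^{(j)})^2\mathbf 1\{n_x>j\}\big]\le\beta^2(k-1)\,\mathbb E_0O_x^2,$$

$$\mathbb E_0O_x^2=\beta^2\sum_{j=0}^{k-1}\mathbb E_0\big[(F_x^{(j)})^2\mathbf 1\{n_x>j\}\big]\le2\beta^2(\mathbb E_0n_x+k\gamma_x).$$

Since $2\beta^4k^2\le1/2$, we obtain $\gamma_x\le4\beta^4(k-1)\mathbb E_0n_x$. For $z\ge1/2$ we have $-\log z\le-(z-1)+(z-1)^2$. Hence

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\infty)\le p^2\sum_x\gamma_x\le4p^2\beta^4(k-1)n_0 .$$

Pinsker's inequality gives the first term of the bound.

*Step 2: bounded independence.* We use a polynomial minorant, following the method of [20]; see also [21]. Let $\mathcal T(z)=\sum_{j<t}z^j/j!$. Because $t$ is even,

$$0\le e^z-\mathcal T(z)\le2^{-t}e^{2|z|}.$$

For a fixed transcript, $\log\Lambda$ is a sum of functions of single values $\varphi(x)$. Hence $\mathcal T(\log\Lambda)$ has the same expectation under $t$-wise and full independence. Write $\mathbb E_\varphi$ for expectation under full independence. Then

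$$\frac{d\mathbb P_1}{d\mathbb P_0}\ge\mathbb E_\varphi\mathcal T(\log\Lambda),\qquad \frac{d\mathbb P_\infty}{d\mathbb P_0}=\mathbb E_\varphi\Lambda .$$

Integrating the positive part of the difference gives

$$\mathrm{TV}(\mathbb P_1,\mathbb P_\infty)\le2^{-t}\,\mathbb E_0\mathbb E_\varphi[\Lambda^2+\Lambda^{-2}].$$

Let $n_\varphi=\sum_xn_x\mathbf 1\{\varphi(x)\ne0\}$. For $\beta\le1/4$ and a fair sign $y$,

$$\mathbb E(1+\beta y)^{\pm4}\le\frac{1+6\beta^2+\beta^4}{(1-\beta^2)^4}\le e^{12\beta^2}.$$

So, for each fixed $\varphi$, the process $\Lambda^{\pm4}e^{-12\beta^2n_\varphi}$ is a supermartingale under $\mathbb P_0$. By Cauchy–Schwarz,

$$\mathbb E_0\mathbb E_\varphi\Lambda^{\pm2}\le\big(\mathbb E_0\mathbb E_\varphi e^{12\beta^2n_\varphi}\big)^{1/2}.$$

Under $\mathbb P_0$ the transcript is independent of $\varphi$. Since $12\beta^2n_x\le1$,

$$\mathbb E_\varphi e^{12\beta^2n_\varphi}=\prod_x\big(1+p(e^{12\beta^2n_x}-1)\big)\le e^{24p\beta^2n_0}.$$

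This gives the second term. ∎

#### A.2.2 Finding many specialists

A *cell* is a set of possible evaluations. Consider $B$ *blocks*, each containing $G\ge2$ cells, with all cells disjoint. Each block has one uniformly random *special* cell, whose outcomes may depend on a further hidden parameter. These choices are independent across blocks. All outcomes outside special cells are fair.

The learner ends by listing some cells. Call a cell *marked* if it is listed or evaluated more than $n_0$ times. Call a block *crowded* if more than half of its cells are marked.

**Lemma A.5 (Hidden cells).** Suppose that, wherever a special cell is located, any strategy that evaluates it at most $n_0$ times has a transcript within total variation $1/100$ of its transcript under fair outcomes. Then

$$\mathbb E[\#\text{listed special cells}]\le0.51B+\mathbb E[\#\text{crowded blocks}].$$

*Proof.* Fix a block. Mark a cell when a request would take its count above $n_0$. At the end, mark the remaining listed cells in a fixed order. Let $E$ be the event that the special cell is among the first $\lfloor G/2\rfloor$ cells of the block to be marked.

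If this block's outcomes are all made fair, the run is independent of the location of its special cell. In that case $\Pr(E)\le1/2$.

Given the location, $E$ is determined by a run that evaluates the special cell at most $n_0$ times. The other blocks act as independent randomness. Hence $\Pr(E)\le0.51$ in the actual instance.

A listed special cell implies either $E$ or a crowded block. Summing over blocks proves the claim. ∎

#### A.2.3 Proof of Theorem 5.2(b)

We may assume $n\le NMd/\varepsilon^2$, so that $\log_2(n+1)\le4L$.

**Construction.** We plant $b$ specialists at each of $a$ clients. The cell $(i,m)$ consists of all evaluations of model $m$ at client $i$. There are two designs.

- *Design I.* Take $a=b=1$. A single block contains all $NM$ cells. The client of its special cell is the planted client.
- *Design II.* Take $b=r$ and $a=\min\{N,\lfloor d/(CrL^2)\rfloor\}\ge1$. Clients $1,\dots,a$ are planted. Each has $r$ blocks of $\lfloor M/r\rfloor$ cells.

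In both designs, $B=ab$ and $d\ge CabL^2$. Set

$$v=\lceil\log_2b\rceil+2,\qquad q=2^{-v},\qquad D=\lfloor d/(2abv)\rfloor .$$

Then $1/8<bq\le1/4$.

A query of client $i$ is $x=(i,z_1,\dots,z_b,x')$, where $z_j\in\mathbb F_2^v$ and $x'\in\mathbb F_2^D$ are independent and uniform. For each planted client $i$ and each $j\le b$, draw a uniform matrix $A_{ij}\in\mathbb F_2^{v\times D}$. On that client's queries, set

$$\phi_j(x)=\mathbf 1\{z_j+A_{ij}x'=0\}-\mathbf 1\{z_j+A_{ij}x'=e_1\}.$$

All other trunk values are zero. The resulting class has $\log|\Phi|\le\log N+abvD\log2\le d$.

In the special cell of a planted client's $j$th block, the accuracy is $(1+\beta\phi_j(x))/2$. Everywhere else it is $1/2$. Assumption 3.1 holds with $\eta=0$.

**Indistinguishability.** Reveal $n$ queries from every client in advance. Let $t$ be the largest even integer not exceeding $D/(8L)$. Then $t\ge20$ and $t\ge cd/(abL^2)$.

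Call this pool *good* if, at each client, any $t$ or fewer of the vectors $x'$ are linearly independent. The pool fails to be good with probability at most

$$N(n+1)^t2^{-D}\le N2^{-D/2}\le0.01 .$$

Condition on a good pool. For each planted client, the values of $\phi_j$ on its pool are $t$-wise independent, with $p=2q\le1/(2b)$. Lemma A.4 verifies the hypothesis of Lemma A.5 for the value $n_0$ in (2), which satisfies

$$n_0\ge\frac c{\varepsilon^2}\min\Big\{\frac d{aL^2},\ \frac{b^2}\kappa\Big\}.$$

**Few specialists are found.** Suppose $n\le BGn_0/400$. List each cell $(i,m)$ of a block for which $P_i(\hat\pi_{i,0}(x)=m)>q/8$.

Each client contributes at most $8/q\le64b$ listed cells. Each client that occurs in the blocks contributes at least $M/2$ cells to them. Since $M\ge Cr$, at most $BG/400$ cells are listed.

At most $n/n_0\le BG/400$ cells are evaluated more than $n_0$ times. Thus at most $B/100$ blocks are crowded. By Lemma A.5, at most $0.52B$ special cells are listed in expectation.

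**Suboptimality.** Fix the matrices. At a planted client, the events $\{\phi_j(x)=1\}$ are independent and have probability $q$. The optimal accuracy therefore exceeds $1/2$ by at least

$$\frac\beta2\big(1-(1-q)^b\big)\ge\frac\beta2\cdot\frac78\,bq .$$

The learned router gains at most $\frac\beta2q$ from a listed special cell and at most $\frac\beta2\cdot\frac q8$ from an unlisted one. Averaging over the planted clients and the pool, its expected suboptimality is at least

$$0.99\cdot\frac\beta2\,bq\Big(\frac78-\frac18-0.52\Big)>\frac\beta{71}>\varepsilon .$$

Hence $n^\star(k)>BGn_0/400$.

In Design I, $BG=NM$, which gives the first term of the maximum. In Design II, $BG\ge aM/2$, which gives the bound

$$\frac{cM}{\varepsilon^2}\min\Big\{\frac d{L^2},\ \frac{ar^2}\kappa\Big\}.$$

If $a=N$, this implies the second term. If $a<N$, then $ar^2/\kappa\ge ar\ge cd/L^2$, which again implies it. ∎

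**Remark A.6 (Common heads and ReLU trunks).** When $a=1$, the trunk vanishes at all other clients. The heads can then be common to all clients, as in [1].

The trunk is also a ReLU network. With the client index written in binary, the first layer computes the integer sums underlying $z_j+A_{ij}x'$, and the Hamming distance $h$ to the planted client's index. The maps $w\mapsto|w-2^l|$, for $l=\lceil\log_2(D+1)\rceil,\dots,1$, reduce each sum to $\{0,1,2\}$ while preserving its parity. The map $w\mapsto1-|w-1|$ then returns the parity. For the resulting bits $\xi_1,\dots,\xi_v$,

$$\phi_j=\mathrm{ReLU}\Big(1-\sum_l\xi_l-h\Big)-\mathrm{ReLU}\Big(\xi_1-\sum_{l>1}\xi_l-h\Big).$$

This fully connected network has $O(L)$ layers and $\tilde O(d+b^2)$ weights.

#### A.2.4 Proof of Theorem 5.2(a) and (c)

**(a)** Put $n_0=10^{-4}/\beta^2$. With this value, a cell of constant mean $\beta$ satisfies the hypothesis of Lemma A.5 for every $k$.

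For the term $rd/(L\varepsilon^2)$, let every client draw queries uniformly from $[B]$, where $B=\lfloor d/\log(r+1)\rfloor$. For each query value $x$, draw $\theta_x$ uniformly from $[r+1]$, and set $\phi_j(x)=\mathbf 1\{\theta_x=j\}$ for $j\le r$. Model $\theta_x$ has accuracy $(1+\beta)/2$ on $x$, and all other models have accuracy $1/2$. These means are affine in $\phi$.

The block of $x$ consists of the $G=r+1$ cells $(x,m)$ with $m\le r+1$, pooled over clients. List the cells chosen by client 1's router. A crowded block contains at least $\lfloor G/2\rfloor\ge G/3$ cells evaluated more than $n_0$ times. If $n\le BGn_0/300$, at most $B/100$ blocks are crowded. By Lemma A.5, the expected suboptimality is at least $0.48\beta/2>\varepsilon$.

For the term $NM/\varepsilon^2$, use Design I with $\phi_1$ equal to the indicator of the planted client. List the cells to which their client routes with probability above $1/8$. There are at most $8N$ of them. If $n\le NMn_0/400$, the block is not crowded. The expected suboptimality is then at least $(1-1/8-0.51)\beta/2>\varepsilon$.

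**(c)** Let client $i$ draw queries uniformly from $\{i\}\times[S]$, where $S=\lfloor(d-\log N)/\log2\rfloor\ge d/2$. Draw $(i^\star,m^\star)$ and $\theta\in\{\pm1\}^S$ uniformly, and set

$$\phi_1(i,j)=\mathbf 1\{i=i^\star\}\,\theta_j .$$

Model $m^\star$ has accuracy $(1+\beta\phi_1)/2$, and all other models have accuracy $1/2$.

Let $n_j$ count the evaluations of $m^\star$ on $(i^\star,j)$. A non-adaptive design is independent of the instance, so the average of $\mathbb En_j$ over $j$ is at most $n/(NMS)$.

Condition on the design, on $(i^\star,m^\star)$, and on the other signs. The two values of $\theta_j$ give transcript laws within total variation $\beta\sqrt{2n_j}$. If $n\le NMS/(8\beta^2)$, Jensen's inequality bounds the average of this distance by $1/2$.

Read the router as guessing $\theta_j=1$ exactly when it chooses $m^\star$ on $(i^\star,j)$. This guess is wrong with average probability at least $1/4$, and each error loses $\beta/2$. The expected suboptimality is thus at least $\beta/8>\varepsilon$. ∎
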